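\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\qt}{\tilde{q}}
\newcommand{\nt}{\tilde{n}}

\title{Detailed balance for tau-leap exchangeable particle Gibbs\\ via re-rooting a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observed reaction networks are often fitted by particle Gibbs, which mixes slowly when few proposed paths agree with the data. The exchangeable particle Gibbs (xPG) sampler of Yang, Chapman and Sherlock counters this by building the Poisson reaction counts of the proposals out of those of the reference path. Their main theorem, that xPG satisfies detailed balance, rests on an explicit calculation with products of four kinds of mass function. This paper gives a proof without that calculation. The four operations of the sampler are a single move, run forwards or backwards along the edges of a tree, and the reference particle is the root. Shifting the root across one edge preserves the joint probability, by the elementary identity for splitting a Poisson variable in two. That one-line identity is the only property of the Poisson distribution required. We obtain the original identity in full, including tied rates, zero rates and zero weights, together with reversibility of the resulting kernel on paths.
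\end{abstract}

\section{Introduction}
\label{sec:intro}

Epidemics, gene regulation and other interacting populations are frequently modelled by Markov jump processes (MJPs). The tau-leap discretisation \citep{Gillespie2001} replaces such a process by one in which each reaction fires a Poisson number of times per time step. Given noisy observations, the latent path can be updated by particle Gibbs \citep{Andrieu2010}, which grows a system of particles around the current, or \emph{reference}, path and then selects one of its lineages.

When the state has many components, independently proposed particles rarely compete with the reference. \citet{Malory2021} and \citet{Finke2023} therefore correlate the proposals with it through Gaussian perturbations; \citet{Finke2016} give a general framework for dependent particles. \citet{Yang2026} construct such a sampler, exchangeable particle Gibbs (xPG), for the tau-leap, and their Theorem~1 states that it satisfies detailed balance.

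The difficulty in that theorem is that the proposals are defined by a recipe which begins at the reference count and treats larger and smaller rates differently. Before any general argument for particle Gibbs can be used, one must show that beginning at another particle gives the same joint distribution. We know of two arguments for this, both in \citet{Yang2026}:
\begin{itemize}
\item Their full proof (Appendix~F.2) compares two arbitrary starting particles. It expands the moves between them in factorials, powers and exponentials, telescopes the ratio, and matches what remains against a second expansion of the first and last moves.
\item Their outline (Section~3.1.1) identifies the intermediate variables with the values of a Poisson process. To complete it, one checks that the recipe samples the conditional law of that process on both sides of a given time, and that the discarded part of the reference count is Poisson and independent of those values.
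\end{itemize}

In this paper we neither expand the joint distribution nor identify it. We let the recipe start at its intermediate variables as well as at the particles. The possible starting points then form a tree, and it is enough to compare two \emph{neighbours}, for which all but one of the moves coincide.

The device of moving a root is well established. It is the pulley principle of \citet{Felsenstein1981} in phylogenetics, and its version for a chain appears in the analysis of embedded hidden Markov models by \citet[equation~(16)]{Finke2016}. Closest to our setting, \citet[Theorem~2]{Cote2024} use it for Poisson variables with a common mean that are linked along a tree by binomial thinning. \citet{Luo2018} generate Metropolis--Hastings proposals along a tree rooted at the current state. Our contribution is to recognise this structure in xPG. The remaining steps are the usual cancellation of \citet{Andrieu2010}, also used by \citet{Yang2026}, and the relabelling argument of \citet{Chopin2015}. All steps are proved here, and no result from these papers is assumed.

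Section~\ref{sec:background} specifies the model and the sampler. Section~\ref{sec:balance} describes the tree and states the theorem, and Section~\ref{sec:discussion} comments on the scope of the argument. The proof is in Appendix~\ref{app:justification}.

\subsection{Notation}
We write $a:b$ for $\{a,\dots,b\}$. The Poisson and binomial mass functions are $\Pois(\cdot\,;\lambda)$ and $\Bin(\cdot\,;z,\rho)$; they vanish off their supports, and $\Pois(\cdot\,;0)$ is the point mass at zero. We set $0^0=1$ and $0/0=0$. The model parameter $\theta$ is fixed and suppressed.
\begin{description}[leftmargin=1.8cm,style=nextline,itemsep=0pt,parsep=0pt]
\item[$L$, $K$, $\tau$] Number of observations, time steps per observation interval, and step length.
\item[$M$] Number of proposals, $M\ge1$. The $M+1$ particles occupy \emph{slots} $0:M$.
\item[$-j$] All slots other than $j$.
\item[$\delta$] Correlation parameter, in $[0,1]$.
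\item[$a_\ell^m$] Slot in interval $\ell$ from which slot $m$ continues in interval $\ell+1$.
\item[$b_{1:L}^j$] Lineage of terminal slot $j$: $b_L^j=j$ and $b_\ell^j=a_\ell^{b_{\ell+1}^j}$.
\end{description}

\section{Background}
\label{sec:background}
The model and the sampler in this section are those of \citet{Yang2026}.

\subsection{Hidden Markov model}
The initial state $x_0$ has mass function $p_0$ on a countable set. At step $k\in1:KL$, the reactions $r\in1:R$ fire independent Poisson numbers of times, $n_{k,r}$, with means $\mu_{k,r}=\tau h_r(x_{k-1})\in[0,\infty)$, where $h_r$ is the hazard rate. The new state $x_k$ is a fixed function of $x_{k-1}$ and $n_{k,1:R}$: the stoichiometric update, with any deterministic boundary correction. Interval $\ell$ consists of steps $(\ell-1)K+1,\dots,\ell K$ and ends with the observation $y_\ell$, whose likelihood is $g(y_\ell\mid x_{\ell K})\in[0,\infty)$.

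A \emph{path} $\xi$ consists of $x_0$ and all the counts, and so determines all the states. Its posterior mass is
\begin{equation}
\pi(\xi)=\frac1Z\,p_0(x_0)\prod_{k,r}\Pois(n_{k,r};\mu_{k,r})\prod_{\ell=1}^L g(y_\ell\mid x_{\ell K}),
\qquad 0<Z<\infty.
\label{eq:posterior}
\end{equation}

\subsection{Simulating event numbers}
\label{sec:events}
Consider one step and one reaction. The current states of the particles give means $\mu^{(0:M)}$, and the reference, in slot $j$, has count $n^{(j)}$. The other counts are obtained through intermediate variables $\nt^{(0:M)}$, called \emph{cores} \citep[equations~(7)--(10)]{Yang2026}.
\begin{enumerate}[itemsep=2pt]
\item Draw $\nt^{(j)}\sim\Bin(n^{(j)},1-\delta)$. Particles with equal means share one core.
\item Pass upwards through the distinct means, starting from $\mu^{(j)}$. In going from $\mu$ to the next larger mean $\mu'$, add a $\Pois((1-\delta)(\mu'-\mu))$ variable to the core.
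\item Pass downwards, again starting from $\mu^{(j)}$. In going from $\mu'$ to the next smaller mean $\mu$, thin the core binomially with retention probability $\mu/\mu'$.
\item For each $m\ne j$, add a $\Pois(\delta\mu^{(m)})$ variable to $\nt^{(m)}$ to give $n^{(m)}$.
\end{enumerate}
Each draw uses fresh randomness. The original description also steps between tied means, but such a step only copies the core, so the two descriptions agree however ties are broken. We denote the mass function of the output by $\qt(n^{(-j)}\mid n^{(j)},\mu^{(0:M)})$.

\subsection{Simulating initial values}
The initial proposal $\qt_0$ is the conditional distribution of an exchangeable mass function $q_0^{(M)}$ with marginals $p_0$ \citep[equations~(4)--(5)]{Yang2026}. Thus, for every slot $j$,
\begin{equation}
p_0(x_0^{(j)})\,\qt_0(x_0^{(-j)}\mid x_0^{(j)})=q_0^{(M)}(x_0^{(0:M)}).
\label{eq:initial}
\end{equation}
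Any such $q_0^{(M)}$ is allowed. Appendix~\ref{app:initial} confirms that their three specific proposals have this form.

\subsection{Exchangeable particle Gibbs for MJPs}
Detailed balance compares a run of the filter with a run in which another lineage is the reference. Algorithm~\ref{alg:xpg} therefore allows the reference to occupy any slot $b_\ell$ in interval $\ell$. The xPG kernel $P(\xi,\cdot)$ is the distribution of the returned path when $b_1=\dots=b_L=0$.

\begin{algorithm}[ht]
\caption{xPG update with the reference path $\xi$ in slots $b_{1:L}$}
\label{alg:xpg}
\begin{algorithmic}[1]
\State Put the initial state of $\xi$ in slot $b_1$ and draw the other initial states from $\qt_0$.
\For{$\ell=1$ to $L$}
\For{each step of interval $\ell$}
\State For each reaction, put the count of $\xi$ in slot $b_\ell$ and draw the others from $\qt$.
\State Update all $M+1$ states.
\EndFor
\State Set $S_\ell=\sum_{m=0}^M g(y_\ell\mid x_{\ell K}^{(m)})$ and $W_\ell(m)=g(y_\ell\mid x_{\ell K}^{(m)})/S_\ell$.
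\State If $\ell<L$, set $a_\ell^{b_{\ell+1}}=b_\ell$ and draw $a_\ell^m\sim W_\ell$ independently for $m\ne b_{\ell+1}$.
\EndFor
\State Draw $i\sim W_L$ and return the path along the lineage $b^i_{1:L}$.
\end{algorithmic}
\end{algorithm}

A \emph{particle system} $u$ lists the initial states, counts and ancestor indices of all slots. It determines every state, mean and weight without specifying which lineage is the reference. Given $u$, let $\xi^j$ be the path along the lineage $b^j_{1:L}$, and let $\qt_j(u)$ be the probability that Algorithm~\ref{alg:xpg} produces $u$ from the reference $\xi^j$ in slots $b^j_{1:L}$. The final selection probability is $q_*(i\mid u)=W_L(i)$.

\section{Detailed balance for xPG}
\label{sec:balance}

\subsection{Main ideas}
\label{sec:tree}
Arrange the variables of Section~\ref{sec:events} in a graph, with one vertex for each of the $M+1$ counts and one for the core of each distinct mean. Join the cores of consecutive means, and join each count to its core. The result is a tree (Figure~\ref{fig:tree}). Give each vertex $v$ a \emph{level} $\lambda_v$, equal to $\mu^{(m)}$ at count $m$ and to $(1-\delta)\mu$ at the core of mean $\mu$.

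\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,x=2cm,y=1.4cm]
\foreach \p/\m in {1/2,2/0,3/3,4/1}{
  \node (c\p) at (\p,0) {$\nt^{(\m)}$};
  \node (n\p) at (\p,1) {$n^{(\m)}$};
}
\draw[->,dashed] (n2)--(c2);
\draw[->,dashed] (c2)--(c1);
\draw[->] (c2)--(c3);
\draw[->] (c3)--(c4);
\draw[->] (c1)--(n1);
\draw[->] (c3)--(n3);
\draw[->] (c4)--(n4);
\end{tikzpicture}
\caption{The tree for $\mu^{(2)}<\mu^{(0)}<\mu^{(3)}<\mu^{(1)}$, rooted at count $0$. Dashed arrows are binomial thinnings and solid arrows are Poisson additions.}
\label{fig:tree}
\end{figure}

Every edge has an upper end, of some level $\lambda$, and a lower end, of level $\rho\lambda$. Between a count and its core, the count is the upper end and $\rho=1-\delta$. Between the cores of $\mu<\mu'$, the latter is the upper end and $\rho=\mu/\mu'$. None of this depends on the reference slot.

The mechanism of Section~\ref{sec:events} fills in this tree outwards from count $j$, according to one rule:
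\begin{quote}
\emph{To go down an edge, thin with retention probability $\rho$. To go up, add a $\Pois((1-\rho)\lambda)$ variable.}
\end{quote}
Indeed, steps~1 and~3 go down, while steps~2 and~4 go up with $(1-\rho)\lambda$ equal to $(1-\delta)(\mu'-\mu)$ and $\delta\mu^{(m)}$, respectively. If the upper and lower ends carry the values $z$ and $z'$, the two directions are related by the Poisson splitting identity
\begin{equation}
\underbrace{\Pois(z;\lambda)}_{\text{upper end}}\;
\underbrace{\Bin(z';z,\rho)}_{\text{go down}}
=
\underbrace{\Pois(z';\rho\lambda)}_{\text{lower end}}\;
\underbrace{\Pois(z-z';(1-\rho)\lambda)}_{\text{go up}}.
\label{eq:edge}
\end{equation}
This holds for all $\lambda\ge0$ and $\rho\in[0,1]$: both sides equal $e^{-\lambda}\lambda^z\rho^{z'}(1-\rho)^{z-z'}/\{z'!\,(z-z')!\}$ when $0\le z'\le z$, and both vanish otherwise.

\subsection{Validity of the sampler}
Appendix~\ref{app:justification} deduces the following from \eqref{eq:edge}.

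\begin{theorem}[\citealp{Yang2026}]
\label{thm:main}
For every particle system $u$ and all $i,j\in0:M$,
\begin{equation}
\pi(\xi^j)\,\qt_j(u)\,q_*(i\mid u)=\pi(\xi^i)\,\qt_i(u)\,q_*(j\mid u).
\label{eq:balance}
\end{equation}
Moreover, $\pi(\xi)P(\xi,\xi')=\pi(\xi')P(\xi',\xi)$ for all paths $\xi$ and $\xi'$.
\end{theorem}

The identity displayed in their Theorem~1 is \eqref{eq:balance} with $j=0$ and $a_\ell^0=0$ for all $\ell$. The passage from it to the kernel $P$ is left implicit there.

\begin{remark}
As in the original proof, our paths include the reaction counts. Suppose instead that only states are stored, and that the reference counts are drawn from their conditional distribution given the reference states. Both identities then hold for paths of states, by summing over the counts compatible with those states.
\end{remark}

\section{Discussion}
\label{sec:discussion}
We have reduced the model-specific part of the validity of xPG to the identity \eqref{eq:edge} on a single edge. The Poisson-process description given by \citet{Yang2026} follows as a by-product. If the root is moved to the lowest core, every edge is crossed upwards, so the cores have independent Poisson increments and every count, including the reference, is its core plus independent Poisson noise.

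The proof does not use the shape of the tree. The sampler therefore remains valid for any tree of this kind that places count $m$ at level $\mu^{(m)}$ and is built from the means without regard to the slot numbers or the reference. One example, which needs no sorting, joins every count to a single core of level $(1-\delta)\min_m\mu^{(m)}$. We have not studied how the choice of tree affects mixing, and we have not revisited the separate results of \citet{Yang2026} on backward sampling and tuning.

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2010)]{Andrieu2010}
Andrieu, C., A.~Doucet, and R.~Holenstein (2010).
Particle Markov chain Monte Carlo methods.
\emph{Journal of the Royal Statistical Society, Series B} 72(3), 269--342.

\bibitem[Chopin and Singh(2015)]{Chopin2015}
Chopin, N. and S.~S. Singh (2015).
On particle Gibbs sampling.
\emph{Bernoulli} 21(3), 1855--1883.

\bibitem[C\^ot\'e et~al.(2024)]{Cote2024}
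C\^ot\'e, B., H.~Cossette, and E.~Marceau (2024).
Tree-structured Markov random fields with Poisson marginal distributions.
arXiv:2408.13649.

\bibitem[Felsenstein(1981)]{Felsenstein1981}
Felsenstein, J. (1981).
Evolutionary trees from DNA sequences: a maximum likelihood approach.
\emph{Journal of Molecular Evolution} 17, 368--376.

\bibitem[Finke et~al.(2016)]{Finke2016}
Finke, A., A.~Doucet, and A.~M. Johansen (2016).
On embedded hidden Markov models and particle Markov chain Monte Carlo methods.
arXiv:1610.08962.

\bibitem[Finke and Thiery(2023)]{Finke2023}
Finke, A. and A.~H. Thiery (2023).
Conditional sequential Monte Carlo in high dimensions.
\emph{The Annals of Statistics} 51(2), 437--463.

\bibitem[Gillespie(2001)]{Gillespie2001}
Gillespie, D.~T. (2001).
Approximate accelerated stochastic simulation of chemically reacting systems.
\emph{The Journal of Chemical Physics} 115(4), 1716--1733.

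\bibitem[Luo and Tjelmeland(2018)]{Luo2018}
Luo, X. and H.~Tjelmeland (2018).
A multiple-try Metropolis--Hastings algorithm with tailored proposals.
arXiv:1807.01914.

\bibitem[Malory(2021)]{Malory2021}
Malory, S. (2021).
\emph{Bayesian Inference for Stochastic Processes}.
PhD thesis, Lancaster University.

\bibitem[Yang et~al.(2026)]{Yang2026}
Yang, L., L.~A.~C. Chapman, and C.~Sherlock (2026).
Scalable Bayesian inference for time-discretised Markov jump processes via exchangeable particle Gibbs.
arXiv:2611.05232.

\end{thebibliography}

\appendix

\section{Justification for xPG}
\label{app:justification}

\subsection{Proof of Theorem~\ref{thm:main}}
We need one fact about a single step and reaction, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:root}
For any means $\mu^{(0:M)}$ and counts $n^{(0:M)}$, the product
\[
Q=\Pois(n^{(j)};\mu^{(j)})\;\qt(n^{(-j)}\mid n^{(j)},\mu^{(0:M)})
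\]
is the same for every $j\in0:M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $u$ and $j$, and write $b=b^j$. For step $k$ in interval $\ell$ and reaction $r$, let $f_{k,r}$ and $\qt_{k,r}$ be the two factors in Lemma~\ref{lem:root} for slot $b_\ell$. By the lemma, their product $Q_{k,r}$ depends only on $u$. With $C=Z^{-1}\prod_{\ell=1}^L S_\ell$, equation~\eqref{eq:posterior} and Algorithm~\ref{alg:xpg} give
\begin{alignat*}{3}
\pi(\xi^j)&=C\,p_0(x_0^{(b_1)})
&&\times\prod_{k,r}f_{k,r}
&&\times\prod_{\ell=1}^{L}W_\ell(b_\ell),\\
\qt_j(u)&=\qt_0(x_0^{(-b_1)}\mid x_0^{(b_1)})
&&\times\prod_{k,r}\qt_{k,r}
&&\times\prod_{\ell=1}^{L-1}\prod_{m\ne b_{\ell+1}}W_\ell(a_\ell^m).
\end{alignat*}
Multiply column by column, using \eqref{eq:initial} in the first column, and $b_\ell=a_\ell^{b_{\ell+1}}$ and $b_L=j$ in the last:
\[
\pi(\xi^j)\,\qt_j(u)=
\Bigg\{C\,q_0^{(M)}(x_0^{(0:M)})\prod_{k,r}Q_{k,r}
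\prod_{\ell=1}^{L-1}\prod_{m=0}^M W_\ell(a_\ell^m)\Bigg\}\,W_L(j).
\]
The term in braces does not involve $j$. Hence both sides of \eqref{eq:balance} equal that term times $W_L(i)W_L(j)$.

For the second assertion, note that $q_0^{(M)}$ is exchangeable and that no other step of Algorithm~\ref{alg:xpg} uses the slot numbers except to locate the reference. Swapping the names of slots $0$ and $b_\ell$ in each interval $\ell$ therefore shows that the returned path has law $P(\xi,\cdot)$ for all $(M+1)^L$ choices of $b_{1:L}$. Since $b_{1:L}$ is recovered from $u$ and $j=b_L$, summing over these choices gives
\[
(M+1)^L\,\pi(\xi)P(\xi,\xi')
=\sum_{(u,j,i):\ \xi^j=\xi,\ \xi^i=\xi'}\pi(\xi^j)\,\qt_j(u)\,q_*(i\mid u).
\]
By \eqref{eq:balance}, the right-hand side is symmetric in $\xi$ and $\xi'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:root}}
\label{app:lemma}
Fix values for the cores as well as the counts, so that each vertex $v$ of the tree in Section~\ref{sec:tree} carries a non-negative integer $z_v$. Let $F(v)$ be $\Pois(z_v;\lambda_v)$ times the product, over all edges, of the probability of the move along that edge in the direction away from $v$.

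If $v$ and $v'$ are neighbours, every edge except $vv'$ has the same direction in $F(v)$ as in $F(v')$. The remaining factors are the two sides of \eqref{eq:edge}, so $F(v)=F(v')$. The tree is connected, so $F$ is constant. Summing $F$ at count $j$ over the values of the cores gives the product in the lemma, which is therefore the same for every $j$. \qed

\section{Further details on initial values}
\label{app:initial}
Section~3.1.2 of \citet{Yang2026} gives initial proposals for three priors. For a fixed initial value, \eqref{eq:initial} is immediate. In the other two cases a core $z'$ is drawn from the reference value $z$, and each proposal is $z'$ plus an independent increment.
\begin{itemize}
\item For the prior $\Pois(\lambda)$, the core is $\Bin(z,1-\delta)$ and the increments are $\Pois(\delta\lambda)$. Here \eqref{eq:edge} applies with $\rho=1-\delta$.
\item For the prior $\Bin(N,p)$, put $N_0=\lfloor(1-\delta)N\rfloor$. The core has the hypergeometric mass function $H(z'\mid z)=\binom{N_0}{z'}\binom{N-N_0}{z-z'}/\binom Nz$ and the increments are $\Bin(N-N_0,p)$. Cancelling $\binom Nz$ gives the analogue of \eqref{eq:edge},
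\[
\Bin(z;N,p)\,H(z'\mid z)=\Bin(z';N_0,p)\,\Bin(z-z';N-N_0,p).
\]
\end{itemize}
In each case the identity moves the root to the core. When the reference is drawn from the prior, the $M+1$ values are thus a common core plus independent, identically distributed increments. They are exchangeable with marginals $p_0$, as \eqref{eq:initial} requires. For a state with several independent components, multiply these identities.

\end{document}
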